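\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\def\rd{{\rm d}}
\def\deq{\triangleq}

\begin{document}

\title{Optimal Cell Ordering for Quantization with Specified Output Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A minimum distortion scalar quantizer with $k$ specified output probabilities is known to have interval cells, whose order is found by searching over $k!$ permutations. We study this order for finite-variance sources whose density is positive and piecewise monotone on an interval and zero elsewhere. We prove that in some optimal order the cell probabilities rise and fall in the same pattern as the density. A monotone density therefore requires only sorting, and a unimodal density leaves at most $2^{k-1}$ candidates. For every unimodal density, $O(k^4/\varepsilon)$ arithmetic operations and evaluations of a cell's distortion give a quantizer with exactly the specified output distribution and at most $1+\varepsilon$ times the minimum distortion. A fully polynomial scheme also exists for each fixed source with finitely many monotone pieces and a finite moment of order above two. In contrast, finding an exactly optimal order is NP-hard for the standard Gaussian source, and for every fixed symmetric unimodal source that meets a local slope and computability condition.
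\end{abstract}

\section{Introduction}

The indices produced by a quantizer are usually compressed, transmitted or released, so their distribution matters along with the distortion \cite{GN,Saldi}. Xu \cite{Xu} considered minimizing the mean squared error of a scalar quantizer whose $k$ output probabilities are specified and whose reconstruction points are free. The main theorem of \cite{Xu} states that the cells can be taken to be intervals, arranged in the best of the $k!$ possible orders. The order is irrelevant if the input or the output is uniform. In other cases it is left to exhaustive search, with the observation that the larger cells lie nearer the mean in a Gaussian example.

Several works are close to this question. Xu and Berger \cite{XB} characterize best approximations with prescribed weights in a given order. Gu, Guo and Zhang \cite[Thm.~2.11]{GGZ} solve the equivalent one-dimensional Wasserstein problem for each order, and likewise arrive at a minimum over all permutations. Clustering points on a line with given cluster sizes is NP-hard \cite{Bertoni,KK}, but there the points are part of the input, so the case of a fixed source is not covered. There is also an instructive parallel with completion time variance in scheduling, which has V-shaped optima \cite{EC}, is NP-hard \cite{Kubiak}, and has an approximation scheme \cite{DGW}.

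This paper strengthens the theorem of \cite{Xu} for piecewise monotone densities. Theorem~\ref{th:shape} shows that the optimal order inherits the shape of the density, for any finite number of modes. Theorem~\ref{th:alg} turns this into exact and approximate algorithms, none of which relaxes the output distribution. For unimodal densities the operation count does not depend on the source. Theorem~\ref{th:hard} shows that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time rule gives the exact order even for a Gaussian source.

We borrow three ideas. The proof of Theorem~\ref{th:shape} is a variation diminishing argument in the spirit of \cite{Karlin}. The algorithms place cells in order of size, as is done for V-shaped schedules \cite{DGW}, and trim the state space as in \cite{IK}. The hardness proof passes through the quadratic forms known as half-products \cite{BB}.

\section{Problem statement}

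Let $W$ satisfy $\E[W^2]<\infty$ and have a density $p_W$ that is positive on an open interval and zero elsewhere. Let $P_X=(p_1,\ldots,p_k)$ have positive entries. The minimum distortion is
\begin{align}
D^*\deq\min_{f:\,f(W)\sim P_X}\ \min_g\ \E[(W-g(f(W)))^2], \label{eq:opt}
\end{align}
where $f:\R\to\{1,\ldots,k\}$ and $g:\{1,\ldots,k\}\to\R$.

A \emph{pattern} is an alternating sequence of signs $e=(e_1,\ldots,e_r)$.
\begin{itemize}[leftmargin=*]
\item The density has pattern $e$ if its support can be cut into $r$ consecutive nondegenerate intervals such that $e_\nu p_W$ is nondecreasing inside the $\nu$th one.
\item A finite sequence has pattern $e$ if it can be cut into $r$ consecutive, possibly empty, runs such that the $\nu$th run multiplied by $e_\nu$ is nondecreasing. Equivalently, every alternating subsequence of the signs of its nonzero successive differences is a subsequence of $e$.
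\end{itemize}
\emph{Unimodal} means having pattern $(+,-)$, $(+)$ or $(-)$. We ask what the pattern of $p_W$ implies about a minimizer of \eqref{eq:opt}, and how efficiently a minimizer can be found.

\section{Derivation of optimal order}

\subsection{Problem conversion}

Let $F_W$ be the distribution function of $W$. The quantile function $Q\deq F_W^{-1}$ belongs to $L^2(0,1)$ and is locally absolutely continuous, with derivative $q=1/p_W(Q)$. For a cell $I=[a,b]\subset[0,1]$, define its mean and cost by
\begin{align}
m(a,b)&\deq\frac1{b-a}\int_a^bQ(u)\,\rd u,\\
C(I)=C(a,b)&\deq\int_a^b\big(Q(u)-m(a,b)\big)^2\rd u .
\end{align}
An \emph{order} is a permutation $\sigma$ of $\{1,\ldots,k\}$. Its thresholds are $t_j\deq\sum_{i\le j}p_{\sigma(i)}$, and its quantizer outputs $\sigma(j)$ when $F_W(W)\in[t_{j-1},t_j)$. This quantizer has output distribution $P_X$ and distortion
\begin{align}
D_\sigma\deq\sum_{j=1}^kC(t_{j-1},t_j).
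\end{align}
Our starting point is \cite[Thm.~1]{Xu}, which states that
\begin{align}
D^*=\min_\sigma D_\sigma .
\end{align}
Note that $\sqrt{D_\sigma}$ is the $L^2$ distance from $Q$ to the functions that are constant on each cell. It is therefore $1$-Lipschitz in $Q$.

The first lemma converts the comparison of two orders into a condition that is linear in $Q$.

\begin{lemma}\label{lm:swap}
Let $[x,t]$ and $[t,y]$ be adjacent cells of lengths $a\ne b$. Put $s=\min(a,b)$ and
\begin{align}
\Delta\deq m(x+s,y-s)-m(x,y).
\end{align}
Of the two arrangements of these lengths in $[x,y]$, the one with the shorter cell first is better if $\Delta>0$, worse if $\Delta<0$, and equally good if $\Delta=0$. If $Q$ is concave on $(x,y)$ then $\Delta\ge0$, strictly so under strict concavity. The sign is reversed for convex $Q$.
\end{lemma}
\begin{proof}
Let $G(u)=\int_x^u(m(x,y)-Q)$, which is positive on $(x,y)$. The variance decomposition gives
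\[
C(x,u)+C(u,y)=C(x,y)-\frac{(y-x)\,G(u)^2}{(u-x)(y-u)} .
\]
The denominator is $ab$ at both $u=x+s$ and $u=y-s$, and $G(x+s)-G(y-s)=|a-b|\Delta$. This proves the first claim. The others hold because, with $c=(x+y)/2$, the sum $Q(c+v)+Q(c-v)$ is nonincreasing in $v\ge0$ for concave $Q$, and decreasing for strictly concave $Q$.
\end{proof}

Suppose for now that $q$ is continuous and piecewise linear on $[0,1]$, and put $\psi\deq-q'$. Then $Q(u)$ is an affine function minus $\int(u-v)_+\psi(v)\,\rd v$. Hence
\begin{align}
\Delta=\int K\psi,\quad K(v)\deq\E(U-v)_+-\E(U'-v)_+, \label{eq:kernel}
\end{align}
where $U$ and $U'$ are uniform on $[x,y]$ and $[x+s,y-s]$. We call $K$ the kernel of the threshold $t$. It is a multiple of a quadratic B-spline, vanishes outside $(x,y)$, and is symmetric about $(x+y)/2$.

\begin{lemma}\label{lm:ratio}
The kernel $K$ is positive on $(x,y)$. If the next threshold $y$ also separates cells of unequal lengths and has kernel $K^+$, then $K^+/K$ is strictly increasing on $(t,y)$.
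\end{lemma}
\begin{proof}
For $0\le u\le b$ we have
\[
K(t+u)=\frac{(b-u)^2}{2(a+b)}-\frac{(b-s-u)_+^2}{2|a-b|}.
\]
We claim that $K(t+u)/(u(b-u))$ is strictly decreasing on $(0,b)$. For $u\ge b-s$ it is a positive multiple of $(b-u)/u$. The range $u<b-s$ occurs only if $a<b$. There $K(t+u)$ equals the quadratic
\[
P(u)=\frac{(b-u)^2}{2(a+b)}-\frac{(b-a-u)^2}{2(b-a)},
\]
which has $P(0)=a^2/(2(a+b))>0$ and $P(b)<0$. The claim follows from
\[
\frac{P(u)}{u(b-u)}=\text{const}+\frac{P(0)}{bu}+\frac{P(b)}{b(b-u)} .
\]
The ratio is positive near $u=b$, hence on all of $(0,b)$. Also $K(t)=s^2/(2(a+b))>0$.

By reflection, $K(v)/((v-x)(t-v))$ is positive and strictly increasing on $(x,t)$. Applied to $K^+$, this says that $K^+(t+u)/(u(b-u))$ is positive and strictly increasing on $(0,b)$. Dividing the two ratios finishes the proof.
\end{proof}

\subsection{Shape of the solution}

We can now prove the main structural result.

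\begin{theorem}\label{th:shape}
If $p_W$ has pattern $e$, then for every $P_X$ there is an optimal order $\sigma$ such that $(p_{\sigma(1)},\ldots,p_{\sigma(k)})$ has pattern $e$.

This is sharp. Suppose that $p_W$ is strictly monotone on each piece, and that the $p_i$ are distinct and less than a third of the probability of every piece. Then no optimal order has a shorter pattern.
\end{theorem}
\begin{proof}
Let $0=u_0<\cdots<u_r=1$ be the images under $F_W$ of the ends of the pieces. Then $e_\nu q$ is nonincreasing on $(u_{\nu-1},u_\nu)$.

\emph{Step 1: regular $q$.} Assume that $q$ is positive, continuous and piecewise linear on $[0,1]$, and that the right-continuous version of $\psi=-q'$ satisfies $e_\nu\psi>0$ on $[u_{\nu-1},u_\nu)$. Take an optimal $\sigma$ and indices $j_1<\cdots<j_n$ at which the signs
\[
\chi_i\deq\operatorname{sign}(p_{\sigma(j_i+1)}-p_{\sigma(j_i)})
\]
are nonzero and alternate. Let $K_i$ be the kernel of $t_{j_i}$. Optimality, Lemma~\ref{lm:swap} and \eqref{eq:kernel} give $\chi_i\int K_i\psi\ge0$. It suffices to find points $w_1<\cdots<w_n$ with $\chi_i\psi(w_i)>0$, since then $(\chi_1,\ldots,\chi_n)$ is a subsequence of $e$.

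We construct points $v_i\in[t_{j_i-1},t_{j_i})$ and functions $\tilde K_i$ such that
\begin{itemize}[leftmargin=*]
\item $\tilde K_i$ is positive on $(v_i,t_{j_i+1})$ and zero elsewhere;
\item $\tilde K_i=K_i$ on $(t_{j_i},t_{j_i+1})$;
\item $\chi_i\int\tilde K_i\psi\ge0$.
\end{itemize}
These properties ensure that there is a smallest $w_i\in[v_i,t_{j_i+1})$ with $\chi_i\psi(w_i)>0$. Start with $\tilde K_1=K_1$ and $v_1=t_{j_1-1}$.

If $w_i\le t_{j_{i+1}-1}$, take $\tilde K_{i+1}=K_{i+1}$ and $v_{i+1}=t_{j_{i+1}-1}$. Otherwise $j_{i+1}=j_i+1$ and $w_i\in(t_{j_i},t_{j_i+1})$. In that case put
\[
S=K_{i+1}-\frac{K_{i+1}(w_i)}{K_i(w_i)}\,\tilde K_i .
\]
Since $\chi_{i+1}=-\chi_i$, we have $\chi_{i+1}\int S\psi\ge0$. By Lemma~\ref{lm:ratio}, $S$ is negative on $(v_i,w_i)$, positive on $(w_i,t_{j_i+2})$, and zero elsewhere. On $(v_i,w_i)$ we have $\chi_{i+1}\psi>0$ by the choice of $w_i$. Discarding the negative part of $S$ therefore preserves the inequality, and we may take $\tilde K_{i+1}=S_+$ and $v_{i+1}=w_i$.

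In both cases $w_{i+1}\ge v_{i+1}\ge w_i$. As $\psi$ has opposite signs at $w_i$ and $w_{i+1}$, we get $w_{i+1}>w_i$.

\emph{Step 2: general $q$.} We approximate $Q$ in $L^2$ by functions covered by Step~1, keeping $Q(1/2)$ fixed. Replacing $q$ by $\min(q,R)$ with $R\to\infty$ gives convergence in $L^2$ by domination, so we may assume that $q$ is bounded. Redefine $q$ at each $u_\nu$ as one of its one-sided limits, so that it is monotone on every closed piece. Interpolate it linearly on a fine grid containing the $u_\nu$. Then add a small multiple of a positive continuous function that has slope $-e_\nu$ on the $\nu$th piece. The resulting functions satisfy Step~1 and tend to $q$ in $L^1$, so their primitives converge uniformly.

Some single order with pattern $e$ is optimal for infinitely many approximants. Each $D_\sigma$ is continuous in $Q\in L^2$, so that order is optimal for $Q$.

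\emph{Step 3: sharpness.} Under the additional assumptions, each $[u_{\nu-1},u_\nu]$ contains two adjacent cells of any order, and $e_\nu Q$ is strictly concave there. In an optimal order the difference of their lengths has sign $e_\nu$, by Lemma~\ref{lm:swap}. Thus all of $e$ occurs among the signs of the successive differences.
\end{proof}

\subsection{Computation of the solution}

For a unimodal density, the effect of moving a cell is controlled by the costs of that cell and its neighbor, with an absolute constant.

\begin{lemma}\label{lm:shift}
Let $p_W$ be unimodal, and let $I,I'$ be adjacent cells of lengths at least $\lambda>0$. If $\tilde I$ is the translate of $I$ toward $I'$ by $\delta\le\lambda/2$, then
\[
C(\tilde I)\le C(I)+196\,\frac\delta\lambda\,\big(C(I)+C(I')\big).
\]
\end{lemma}
\begin{proof}
By reflection, assume that $I$ is on the left. Let $t$ be the common endpoint, $m$ the mean of $I$, and $\bar q$ the essential supremum of $q$ on $(t-\lambda/2,t+\lambda/2)$. Since $q$ first falls and then rises, $q\ge\bar q$ almost everywhere on $(t-\lambda,t-\lambda/2)$ or on $(t+\lambda/2,t+\lambda)$. The cost is monotone under inclusion, and
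\[
C(a,b)=\frac1{2(b-a)}\iint_{[a,b]^2}(Q(u)-Q(v))^2\,\rd u\,\rd v .
\]
It follows that $C(I)+C(I')\ge\bar q^2\lambda^3/96$. With $d=(Q(t-\lambda/2)-m)_+$, we also have $C(I)\ge\lambda d^2/2$. On $[t,t+\delta]$ we have $0\le Q-m\le\lambda\bar q+d$. Therefore
\[
C(\tilde I)\le\int_{\tilde I}(Q-m)^2\le C(I)+2\delta(\lambda^2\bar q^2+d^2),
\]
and the two lower bounds give the claim.
\end{proof}

In the next theorem, an \emph{operation} is an evaluation of $C$, an arithmetic operation, a comparison, or a rounding to an integer.

\begin{theorem}\label{th:alg}
Let $p_W$ have a pattern of length $r$, let $p_1\le\cdots\le p_k$, and let $0<\varepsilon\le1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If all $p_i$ are multiples of $1/M$ for an integer $M$, an optimal order can be found in $O(rk(M+1)^{2r-2})$ operations. For unimodal $p_W$, $O(kM)$ operations suffice.
\item If $p_W$ is unimodal, an order with $D_\sigma\le(1+\varepsilon)D^*$ can be found in $O(k^4/\varepsilon)$ operations. The implied constant is absolute.
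\item If $\E|W|^{2+\alpha}<\infty$ for some $\alpha>0$, such an order can be found in a number of operations bounded by a polynomial in $k/\varepsilon$. The polynomial depends on the source.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Theorem~\ref{th:shape}, we need only consider orders with the pattern of $p_W$. Enumerate the at most $(M+1)^{r-1}$ choices of the points where the runs meet. Place $p_1,p_2,\ldots$ in turn, filling rising runs from the left and falling runs from the right, and never overfilling a run. For each vector of filled lengths, keep only a cheapest partial arrangement. Each step has at most $(M+1)^{r-1}$ such vectors, with at most $r$ continuations each.

A unimodal order is obtained, up to exchanging equal masses, by placing $p_1,p_2,\ldots$ in turn at the left or right end of the interval not yet covered. After step $j$ this interval is determined by the length $x$ covered on the left, which takes at most $M+1$ values.

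(b) Use the latter program with fewer states. The \emph{type} of a partial arrangement is the pair of indices of the last masses placed on the left and on the right. An empty side has index $0$, and $p_0\deq0$. After step $j$ the larger index is $j$. Call the smaller one $i$. Within a type, $x$ ranges over an interval of length at most $kp_i$.

Put $\eta=\varepsilon/(600k)$. After each step, keep one cheapest arrangement for each type and each value of $\lfloor x/(\eta p_i)\rfloor$. A type with $i=0$ contains a single arrangement, which is kept. There are $O(k^2/\eta)$ states per step, and hence $O(k^4/\varepsilon)$ operations in total.

Fix an optimal arrangement of this form. Let $I_j$ be its cell of mass $p_j$, and let $x_j$ and $i_j$ be its left length and smaller index after step $j$. The sequence $i_j$ is nondecreasing. Follow its left and right choices, passing to the retained state after each step. By induction, after step $j$ the program holds a state of the same type whose left length $\tilde x_j$ satisfies
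\[
|\tilde x_j-x_j|\le j\eta\,p_{i_j},
\]
and whose cost is at most $\sum_{l\le j}C(I_l+\delta_l)$, where $\delta_l=\tilde x_{l-1}-x_{l-1}$.

If $\delta_l\ne0$, both sides were nonempty before step $l$, so $I_l$ has two neighbors. Each neighbor is either placed later or is one of the two innermost cells after step $l-1$. Thus $I_l$ and its neighbors have lengths at least $\lambda=p_{i_{l-1}}$, while $|\delta_l|\le k\eta\lambda$. Sum Lemma~\ref{lm:shift} over $l$. Each cell serves as a neighbor at most twice, so the final cost is at most $(1+588k\eta)D^*\le(1+\varepsilon)D^*$.

(c) Choose $\ell>0$ such that every set of Lebesgue measure at most $\ell$ contains $W$ with probability at most $1/2$. For any $k$ reconstruction points, $W$ is at distance at least $\ell/(2k)$ from all of them with probability at least $1/2$. Hence $D^*\ge\ell^2/(8k^2)$.

Round $P_X$ to a probability vector of multiples of $1/M$, changing each entry by at most $1/M$. Let $D'_\sigma$ be the resulting distortions, where zero masses have zero cost and can be placed anywhere. For each $\sigma$, the two partitions assign different labels on a set of measure at most $k^2/M$. Clip $Q$ to $[-R,R]$ and transfer its best step function from one partition to the other. This gives
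\[
\big|\sqrt{D_\sigma}-\sqrt{D'_\sigma}\big|\le2\sqrt{R^{-\alpha}\E|W|^{2+\alpha}}+\frac{2Rk}{\sqrt M}.
\]
Choose $R$ and then $M$, both polynomially bounded in $k/\varepsilon$, so that the right side is at most $\varepsilon\ell/(6\sqrt8\,k)\le\varepsilon\sqrt{D^*}/6$. Solve the rounded problem by (a), and use its order with the original masses. Its distortion is at most $(1+\varepsilon/3)^2D^*\le(1+\varepsilon)D^*$.
\end{proof}

\subsection{Hardness of exact solution}

We reduce from \textsc{Partition} \cite{GJ}: given positive integers $z_1,\ldots,z_n$, it is NP-hard to find signs $\xi_i$ that minimize $|\sum_iz_i\xi_i|$. Because the source is fixed, the reduction meets coefficients that it cannot choose. The next lemma works for any such coefficients in $[1,2]$.

\begin{lemma}\label{lm:half}
Let $z_1,\ldots,z_n$ be positive integers, let $N=81n^4$, and let $\omega_1,\ldots,\omega_N\in[1,2]$ be available to any requested precision. In polynomial time one can compute rationals $b_1,\ldots,b_N\in[0,1/4]$ and $\gamma\in(0,1]$, and indices $j_1,\ldots,j_n$, with the following property. If $s\in\{\pm1\}^N$ minimizes
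\[
V(s)\deq\sum_{i<j}\omega_jb_ib_js_is_j
\]
to within $\gamma$, then $\xi_i=s_{j_i}$ minimizes $|\sum_iz_i\xi_i|$.
\end{lemma}
\begin{proof}
Let $Z=\sum_iz_i$. It suffices to give real $b_j\in[0,Z+1]$, efficiently computable to any precision, such that every $s$ violating the conclusion exceeds $\min V$ by a known positive gap of polynomial bit length. Scaling and rounding then give the statement.

Put $\delta=1/(16Z^2)$ and compute integers $n_j$ with $|\omega_j/\delta-n_j|\le1$. By the Erd\H{o}s--Szekeres theorem, they have a weakly monotone subsequence of length $9n^2$. We select indices from this subsequence and set $b_j=0$ at all other indices.

\emph{Case 1: $n$ of its terms are equal.} Call their indices $j_1,\ldots,j_n$ and put $b_{j_i}=z_i$. Up to a constant, $V(s)$ is within $\delta Z^2=1/16$ of $\frac12\omega_{j_1}(\sum_iz_is_{j_i})^2$. The gap is at least $1/4$.

\emph{Case 2: no $n$ terms are equal.} The subsequence then takes at least $9n$ values. Taking every third value gives $3n$ indices along which $\omega$ is strictly monotone, with steps of at least $\delta$. Group them into $n$ consecutive triples, and let $j_i$ be the first index of triple $i$. For a triple with coefficients $a_1,a_2,a_3$, define
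\begin{gather*}
\beta_1=|a_3-a_2|,\quad\beta_3=|a_2-a_1|,\quad\beta_2=\beta_1+\beta_3,\\
\rho_1=\frac{a_2-1}{a_2-a_1},\qquad\rho_2=\frac{a_1-1}{a_2-a_1}.
\end{gather*}
The $\beta$'s lie in $[\delta,1]$, the $\rho$'s lie in $[-1/\delta,1/\delta]$, and
\begin{align}
\beta_1-\beta_2+\beta_3&=a_1\beta_1-a_2\beta_2+a_3\beta_3=0,\label{eq:beta}\\
\rho_1-\rho_2&=a_1\rho_1-a_2\rho_2=1.\label{eq:rho}
\end{align}
With $\theta=\delta^2/(4n^2)$, give triple $i$ the $b$-values
\[
\theta^i(\beta_1,\beta_2,\beta_3)+\eta z_i(\rho_1,\rho_2,0),
\]
where $\eta$ is chosen below. Write
\[
V=\sum_iV_i+\sum_{i<l}A_iB_l .
\]
Here $V_i$ collects the terms inside triple $i$, and $A_i$ and $B_i$ are the sums of $b_js_j$ and $\omega_jb_js_j$ over that triple. Call triple $i$ \emph{aligned} if its signs are $\xi_i(+,-,+)$ for some $\xi_i=\pm1$. The value of $V_i$ is the same for both choices of $\xi_i$.

First take $\eta=0$. By \eqref{eq:beta}, an aligned triple has $A_i=B_i=0$. Every other sign triple arises from an aligned one by a single flip. Flipping the first, second or third sign raises $V_i$ by $2\theta^{2i}$ times
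\[
a_1\beta_1^2,\qquad a_2\beta_1\beta_2+a_3\beta_2\beta_3,\qquad a_3\beta_3^2,
\]
respectively, and so by at least $2\delta^2\theta^{2i}$. If $i$ is the first unaligned triple, all cross terms together have absolute value at most $4n^2\theta^{2i+1}=\delta^2\theta^{2i}$. Hence any $s$ with an unaligned triple exceeds every fully aligned one by at least $\delta^2\theta^{2n}$.

Now take $\eta=\delta^3\theta^{2n}/(108n^2Z)$. The selected $b_j$ stay positive, and $V$ changes by at most $27n^2\eta Z/\delta=\delta^2\theta^{2n}/4$. So half of the preceding margin remains. On fully aligned vectors, \eqref{eq:beta} and \eqref{eq:rho} give $A_i=B_i=\eta z_i\xi_i$, and thus
\[
V=\text{const}+\frac{\eta^2}2\Big(\sum_iz_i\xi_i\Big)^2 .
\]
The gap is at least $\eta^2/2$.
\end{proof}

We now realize $V$ as the second-order term of a distortion. The slope condition below holds whenever the density is continuously differentiable with nonzero derivative on some interval.

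\begin{theorem}\label{th:hard}
Fix a source whose density is unimodal and symmetric about $0$. Suppose that on some nondegenerate compact interval $J\subset(0,1/2)$,
\begin{itemize}[leftmargin=*]
\item $q$ is continuously differentiable and $q'<0$, and
\item $L(u)\deq\int_0^uQ$ can be computed for rational $u$ to within $2^{-\ell}$, in time polynomial in $\ell$ and the bit length of $u$.
\end{itemize}
Then finding an optimal order for a given rational $P_X$, written in binary, is NP-hard.
\end{theorem}
\begin{proof}
Fix a rational $\tau$ in the interior of $J$. Implied constants and constants $c>0$ depend only on the source, $J$ and $\tau$. Given a \textsc{Partition} instance, let $N=81n^4$, $T=T_0N$ and $h=\tau/T$, where $T_0$ is a sufficiently large integer constant. In particular $N\le1/h$.

We use the derivatives
\begin{align}
\partial_bC=(Q(b)-m)^2,\quad\partial_aC=-(m-Q(a))^2, \label{eq:dC}
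\end{align}
where $m=m(a,b)=\int_0^1Q(a+v(b-a))\,\rd v$. For $a<b$ in $J$, they show that $C(a,b)=O((b-a)^3)$, that its second derivatives are $O(b-a)$, and that its third derivatives are bounded. The function $C(a,1-b)$ on $J\times J$ is symmetric and has bounded derivatives up to order three.

\emph{Step 1: a base instance.} Take $2T$ small masses $h$ and one large mass $P=1-2\tau$. For $|t|\le\tau$, let $\Gamma(t)=C(a,b)$ with $a=\tau+t$ and $b=1-\tau+t$. This is an even function, and \eqref{eq:dC} gives
\[
\Gamma'(t)=\big(Q(b)-Q(a)\big)\big(Q(a)+Q(b)-2m\big).
\]
By integration by parts, the second factor equals
\[
\frac2P\int_0^{P/2}v\,\big[q(\tfrac12+t+v)-q(\tfrac12+t-v)\big]\rd v .
\]
This is nonnegative for $t\ge0$, because $q(u)$ is nondecreasing in $|u-1/2|$. Moreover,
\[
\kappa\deq\Gamma''(0)=4|Q(\tau)|\Big(q(\tau)-\frac1P\int_\tau^{1-\tau}q\Big)>0 .
\]
Consequently $\Gamma(t)-\Gamma(0)\ge ct^2$ for all $|t|\le\tau$.

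Call an order \emph{balanced} if it has $T$ small cells on each side of the large cell. Compare it with an order that has $T+j$ small cells on the left, $j\ne0$. Fix $t_*>0$ with $[\tau-t_*,\tau+t_*]\subset J$. If $|j|h\le t_*$, the excess distortion is at least $cj^2h^2-O(|j|h^3)$. Otherwise it is at least $ct_*^2$ minus the total cost of the small cells in the balanced order. That cost tends to $0$ with $h$, as $Q\in L^2$. For large $T_0$, every unbalanced order is therefore worse by at least $ch^2/2$.

\emph{Step 2: local coordinates.} Put $\tau_l=\tau-(N-l)h$ for $-N\le l\le N$. These points lie well inside $J$. Consider partitions that agree with the balanced one except that its thresholds $\tau_l$ and $1-\tau_l$ move to $x_l$ and $1-y_l$, for $-N<l\le N$. With $x_{-N}=y_{-N}=\tau_{-N}$, their distortion is
\begin{align*}
\mathcal D(x,y)={}&\text{const}+C(x_N,1-y_N)\\
&+\sum_{l=1-N}^N\big[C(x_{l-1},x_l)+C(y_{l-1},y_l)\big].
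\end{align*}
This is symmetric in $x$ and $y$. We say that the two cells in the $l$th summand have \emph{position} $l$.

Let $g_l$ be the common value of $\partial\mathcal D/\partial x_l$ and $\partial\mathcal D/\partial y_l$ at the base point. For $-N<l<N$, \eqref{eq:dC} gives $g_l=B_-^2-B_+^2$, where
\[
B_\pm=\int_0^h(1-v/h)\,q(\tau_l\pm v)\,\rd v .
\]
Since $q\ge c$ and $q'\le-c$ on $J$, after decreasing $c$ we have
\begin{align}
g_l\ge ch^3,\qquad-N<l<N. \label{eq:g}
\end{align}

For $d\in\R^N$, extended by $d_l=0$ for $l\le0$, let $\Psi(d)$ be the value of $\mathcal D$ at $x_l=\tau_l+d_l$ and $y_l=\tau_l-d_l$. Its Hessian $H$ at $0$ is tridiagonal. The entries are $O(h)$, except that $H_{NN}=\kappa+O(h)$. Let $\mathbf v_j$ be the indicator vector of $\{j,\ldots,N\}$. Since $H\mathbf v_j$ vanishes at indices below $j-1$,
\begin{align}
\mathbf v_i^\top H\mathbf v_j=\mathbf v_1^\top H\mathbf v_j\qquad(i<j). \label{eq:H}
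\end{align}
For every $j$, the right side is $\kappa+O(Nh)=\kappa+O(1/T_0)$. Fix a rational $\kappa_0$ close to $2\kappa/3$. Then
\[
\omega_j\deq\mathbf v_1^\top H\mathbf v_j/\kappa_0\in[1,2].
\]

These numbers can be computed efficiently. We have $C(a,b)=\int_a^bQ^2-(L(b)-L(a))^2/(b-a)$ and $L(1-u)=L(u)$, and the integrals of $Q^2$ sum to a constant. So differences of values of $\Psi$ need only values of $L$ on $J$. A mixed second difference quotient with step $2^{-\ell}$ then gives $\omega_j$ to within $O(N2^{-\ell})$.

\emph{Step 3: the perturbed instance.} Obtain $b$ and $\gamma$ from Lemma~\ref{lm:half}, and put $\zeta=\gamma h^{10}$. Replace $2N$ of the small masses by
\[
h+\zeta(l+b_l),\quad h+\zeta(l-b_l),\qquad l=1,\ldots,N,
\]
and subtract $\zeta N(N+1)$ from the large mass. This defines $P_X$ in polynomial time. Suppose that we are given an optimal order for it.

In any order, the perturbation moves each of the $2T$ thresholds by $O(\zeta h^{-2})$. All cells have length at least $h$ along the way. Since $Q\in L^2$ is monotone, the derivatives \eqref{eq:dC} at these thresholds are $O(1/h)$. Each distortion thus changes by $O(\zeta h^{-4})=O(h^6)$. By Step~1, the given order is balanced.

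Its small cells lie in $(0,1/2)$ and $(1/2,1)$, where $Q$ is concave and convex respectively. Sort each side so that the masses increase toward the large cell. By Lemma~\ref{lm:swap}, the order remains optimal. All perturbed small masses now have positions greater than $-N$, so Step~2 applies. Writing $x_l=\tau_l+\zeta X_l$ and $y_l=\tau_l+\zeta Y_l$, we have $X_l,Y_l=O(N^2)$ and
\[
\mathcal D=\text{const}+\zeta\sum_lg_l(X_l+Y_l)+O(\zeta^2N^5).
\]
The sum $X_N+Y_N$ is fixed. For $l<N$, the sum $X_l+Y_l$ consists of $2(l+N)$ entries from the list formed by $2N$ zeros and the numbers $i\pm b_i$. It either equals its least possible value $l_+(l_++1)$ or exceeds it by at least $1/2$. All these least values are attained together exactly when, for each $l\ge1$, the masses $h+\zeta(l\pm b_l)$ occupy position $l$ on the two sides. By \eqref{eq:g}, and since $\zeta N^5\le h^5$, optimality forces such an arrangement.

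\emph{Step 4: reading off the signs.} These arrangements are described by $s\in\{\pm1\}^N$, where the left mass in position $l$ is $h+\zeta(l+s_lb_l)$. If $b_l=0$, either sign may be used. Then $X=\bar X+d$ and $Y=\bar X-d$, with
\[
\bar X_l=\tfrac12l_+(l_++1),\qquad d=\sum_is_ib_i\mathbf v_i .
\]
Expand $\mathcal D$ to second order at the base point. By symmetry, the linear term does not involve $d$, and the mixed term between $(\bar X,\bar X)$ and $(d,-d)$ vanishes. Using \eqref{eq:H} and $s_i^2=1$, we obtain
\begin{align*}
\mathcal D&=\text{const}+\tfrac12\zeta^2d^\top Hd+O(\zeta^3N^7)\\
&=\text{const}'+\kappa_0\zeta^2\big(V(s)+O(\gamma h^3)\big),
\end{align*}
with constants independent of $s$. For large $T_0$, the signs of our optimal order minimize $V$ to within $\gamma$. By Lemma~\ref{lm:half}, they solve the \textsc{Partition} instance.
\end{proof}

\section{Examples and applications}

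\subsection{Monotone input}
Suppose that the density is nonincreasing on its support, as for exponential, half-normal and finite-variance Pareto sources. Label the outputs so that $p_1\ge\cdots\ge p_k$. By Theorem~\ref{th:shape}, the quantizer
\[
X=F_X^{-1}(F_W(W))
\]
is optimal. The closed form obtained in \cite{Xu} for uniform input or uniform output thus holds, after sorting the labels, for all these sources and every $P_X$. For a nondecreasing density the labels are sorted the other way.

\subsection{Gaussian input}
Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Then $q'=Qq^2<0$ on $(0,1/2)$. The function $L(u)=-\varphi(\Phi^{-1}(u))$ can be computed in polynomial time on $[1/4,1/3]$ by power series and bisection. All three theorems therefore apply.

For $k=4$ and $p_1<\cdots<p_4$, Theorem~\ref{th:shape} and reflection leave four of the $24$ orders. For $P_X=(0.04,0.06,0.1,0.8)$, their distortions are approximately as follows.
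\begin{center}
\begin{tabular}{c|cccc}
\hline
$\sigma$ & $1234$ & $1243$ & $1342$ & $1432$\\
\hline
$D_\sigma$ & $0.474$ & $0.373$ & $0.378$ & $0.393$\\
\hline
\end{tabular}
\end{center}
The order $1342$, which alternates between the two tails, is optimal in the example $P_X=(0.1,0.2,0.3,0.4)$ of \cite{Xu} but not here. The best order thus depends on the values of the masses as well as their ranks.

\subsection{Other inputs}
Theorem~\ref{th:hard} also covers the Laplace source, for which $L(u)=u\ln(2u)-u$ on $(0,1/2)$, and the logistic source, for which $L(u)=u\ln u+(1-u)\ln(1-u)$. Theorem~\ref{th:alg}(b) needs no symmetry and applies to Rayleigh, gamma and lognormal sources. A finite Gaussian mixture on the line has finitely many modes, so Theorem~\ref{th:alg}(c) applies to it.

\section{Conclusion and possible extensions}
For a piecewise monotone density, the specified probabilities can be arranged optimally in the pattern of the density. This gives a closed form for monotone densities and a fully polynomial approximation scheme for all unimodal ones. Exact optimization is NP-hard already for the Gaussian source. The hardness is of the weak kind, in view of Theorem~\ref{th:alg}(a). We leave two questions open.
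\begin{itemize}[leftmargin=*]
\item Asymmetric sources

The proof of Theorem~\ref{th:hard} uses symmetry to cancel first-order terms. Is the problem NP-hard for every smooth, efficiently computable density that is not monotone?

\item Other distortion measures

Lemma~\ref{lm:swap} rests on the variance decomposition. Does Theorem~\ref{th:shape} hold for other powers of the absolute error?
\end{itemize}

\end{document}
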